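# Pruning by Initial Signs: A Sharp 22.7% Sparsity Floor for Training with the $\ell_0$ Sparse Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** MobilePrune compresses a network by taking proximal gradient steps on an $\ell_0$ penalty plus a group lasso. We ask how many weights this iteration removes when the $\ell_0$ coefficient is too small to justify removing any. For every smooth convex loss, every group structure and every positive coefficient, training from random signs with a small learning rate removes, with high probability, at least a fraction $1-p_*-o(1)$ of the weights. Here $p_*=0.7729\ldots$ is the positive fixed point of the binary entropy function. The constant is sharp. It is attained by linear classifiers with the exponential loss, and by losses whose condition number is arbitrarily close to one. The learning rate only has to be small in terms of the objective value per weight, because of a dimension-free bound on the number of weights that ever change sign or regrow. For nonconvex networks, we show that the surviving block of a layer is at most about half full when its sides are much larger than the rank of the layer's gradient.

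**Keywords:** network pruning; $\ell_0$ regularization; group lasso; proximal gradient; implicit bias

## 1. Introduction

Shao et al. [1] train compact networks with the $\ell_0$ sparse group lasso. The group terms remove neurons and channels, and the $\ell_0$ term thins out the groups that remain. Their Algorithm 1 applies the proximal operator of this penalty without relaxing it.

Their $\ell_0$ coefficients are remarkably small. On VGG-19, adding a coefficient of $10^{-10}$ to the group lasso lowers the parameter count from 5.93 to 4.05 million. On ResNet-32, dividing the coefficient $10^{-8}$ by ten only moves the count from 2.93 to 3.02 million [1, Tables A1, A6, A8]. This suggests a question: **how much does the algorithm prune regardless of its $\ell_0$ coefficient?**

Three observations lead to the answer. First, with coefficient $\eta$ and learning rate $\tau$, the pruning threshold is about $\sqrt{2\eta\tau}$, whereas a gradient step has order $\tau$. For small $\tau$, few weights can cross zero or return from it. Second, for a convex loss, the group lasso makes the final support determine the final signs. The support must therefore encode the initial signs of the survivors. A support of density $p$ carries $H(p)$ bits per weight, where $H$ is the binary entropy, and it must encode $p$ bits per weight. This forces $H(p)\ge p$. Third, descent on a convex loss can perform an asymptotically optimal encoding, so nothing stronger is true.

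Our results concern Algorithm 1 of [1] as stated, with full gradients and exact proximal steps, started from random signs. The learning rate is small relative to $\eta$. The experiments above also use minibatches and retraining, so they only motivate the question.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 bounds the number of sign changes. Section 5 proves the sparsity floor, its sharpness and the nonconvex bound. Section 6 concludes.

## 2. Related Work

### 2.1. Proximal Methods for the $\ell_0$ Norm

MobilePrune is an instance of PALM [2]. Without group terms, Lu [3] proved that the support of the iterates stabilizes. His Theorem 3.4(i) bounds the number of support changes by $\Delta/((1-\tau L)\eta)$, where $\Delta$ is the initial objective gap and $L$ is the smoothness constant. This bound does not vanish with $\tau$.

The closest work is the support shrinkage property of Yang et al. [4, Lemma 1] and Yang and Yu [5]: for a sufficiently small step, no pruned weight returns. This property does not imply that any weight is pruned. Our Theorem 1 shows that $O(\tau L\Delta/\eta)$ weights return or change sign. It recovers support shrinkage for very small steps and remains informative for steps $n$ times larger, where $n$ is the number of weights.

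### 2.2. Signs and Sparsity

Initial signs are important for lottery tickets [6], and Deep Rewiring [7] deletes a connection when it would change sign. Sakai and Ichikawa [8] study the persistence of random initial signs in ordinary training.

Sign constraints are known to create zeros, with one half as the familiar fraction. The minimizer of a nondegenerate strictly convex quadratic over a random orthant has a uniformly random support, by the bijection property of unique sink orientations [9,10]. A sign-constrained perceptron at capacity has at least half of its weights equal to zero [11]. Theorem 3 shows that one half is the wrong answer to our question. We know of no earlier sparsity floor for $\ell_0$ proximal training that holds for all smooth convex losses.

### 2.3. Coding by Positions

The constant $p_*$ appears in the write-once memories of Rivest and Shamir [12]. Our Lemma 2 adapts two ideas from information theory: carrying information in the positions of silent symbols [13], and letting each block describe the next [14]. The new step is to make a convex loss carry out such a code.

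## 3. Overview

Collect the weights in $x\in\mathbb R^n$, and write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. The objective is
$$\Phi(x)=\mathcal L(x)+\eta\|x\|_0+\Omega(x),\qquad \Omega(x)=\sum_{G}\lambda_G\|x_G\|, \tag{1}$$
with $\eta>0$ and $\lambda_G>0$. The groups cover $[n]$ and may overlap. This includes the neuron, channel and filter-shape groups of [1], with one $\ell_0$ coefficient as in their Table A1. Put
$$\Lambda=\max_i\sum_{G\ni i}\lambda_G,\qquad \theta=\sqrt{2\eta\tau}.$$

The coordinates form two blocks $I_1,I_2$, the fully connected and the convolutional weights. Each group lies in one block, and a block may be empty. The algorithm updates $I_1$ using the gradient at $x^k$, and then $I_2$ using the gradient at $\tilde x^k=(x^{k+1}_{I_1},x^k_{I_2})$. If $g^k$ collects the partial derivatives used, then
$$u^k=x^k-\tau g^k,\qquad x^{k+1}\in\arg\min_x\Big\{\tfrac12\|x-u^k\|^2+\tau\eta\|x\|_0+\tau\Omega(x)\Big\}. \tag{2}$$
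A *run* is any sequence satisfying Equation (2). Ties may be broken arbitrarily.

The initial weights are nonzero. Their sign vector $\sigma$ is uniform on $\{\pm1\}^n$ and independent of their magnitudes, as in the usual Gaussian and uniform initializations. A weight *survives* if it is nonzero for all large $k$. Weight $i$ *escapes* if, for some $k$, we have $x_i^{k+1}\ne0$ and $x_i^kx_i^{k+1}\le0$. A survivor that does not escape keeps its initial sign.

**Assumption 1.** *The loss $\mathcal L\ge0$ is continuously differentiable, and $\nabla\mathcal L$ is $L$-Lipschitz on a convex set containing all $x^k$ and $\tilde x^k$. Moreover, $\Phi(x^0)\le\Delta$, $\tau L\le1/2$ and $\tau\Lambda^2\le\eta/8$.*

For a $C^2$ loss $\mathcal L\ge0$ and $\Phi(x^0)\le\Delta$, this holds for all small $\tau$, with $L$ independent of $\tau$. Take $L$ on the unit neighborhood of the compact convex set $\{\Omega\le\Delta\}$. By Lemma 1 below, a block update from this set has length $O(\sqrt\tau)$. The descent inequality in the proof of Theorem 1 then keeps $\Phi\le\Delta$ by induction.

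## 4. Methods

### 4.1. The Proximal Operator as a Threshold

**Lemma 1.** *Let $x$ solve the minimization in Equation (2) with input $u$.*

*(a) If $x_i\neq0$, then $u_i=x_i\big(1+\tau\sum_{G\ni i}\lambda_G/\|x_G\|\big)$ and $|u_i|\ge\theta$. In particular, $u_ix_i>0$ and $|u_i-x_i|\le\tau\Lambda$.*

*(b) If $x_i=0$, then $|u_i|\le\theta+\tau\Lambda$.*

**Proof.** In (a), the identity is the first-order condition in $x_i$. Setting $x_i$ to zero changes the objective by at most $u_i^2/2-\tau\eta$, so $|u_i|\ge\theta$.

In (b), suppose $t=|u_i|-\tau\Lambda>0$. Setting $x_i=t\operatorname{sign}(u_i)$ changes the objective by at most
$$\tfrac12(\tau\Lambda)^2-\tfrac12u_i^2+\tau\Lambda t+\tau\eta=\tau\eta-t^2/2.$$
Hence $t\le\theta$. $\square$

### 4.2. The Number of Escaping Weights

After an escape, either the weight keeps moving quickly or its gradient changes quickly. The descent of $\Phi$ limits both.

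**Theorem 1.** *Under Assumption 1, at most $23\,\tau L\Delta/\eta$ weights escape. The vector $\operatorname{sign}(x^k)$ is eventually constant, and the run is bounded. Every cluster point $\bar x$ has the limiting sign vector and satisfies*
$$\partial_i\mathcal L(\bar x)+\bar x_i\sum_{G\ni i}\frac{\lambda_G}{\|\bar x_G\|}=0\qquad\text{whenever }\bar x_i\ne0. \tag{3}$$

**Proof.** Put $d^k=x^{k+1}-x^k$ and $v^k=-\tau g^k$. In each block, compare the proximal point with the current point and use the Lipschitz bound. This gives the standard inequality
$$\Phi(x^{k+1})\le\Phi(x^k)-\frac{1-\tau L}{2\tau}\|d^k\|^2 .$$
We also have
$$\|g^{k+1}-g^k\|^2\le L^2\big(\|d^k\|^2+\|d^{k+1}_{I_1}\|^2+\|d^k_{I_2}\|^2\big).$$
Thus $A_i=\sum_k(d_i^k)^2$ and $B_i=\sum_k(v_i^{k+1}-v_i^k)^2$ satisfy
$$\sum_iA_i\le4\tau\Delta,\qquad \sum_iB_i\le8L^2\tau^3\Delta. \tag{4}$$

Suppose weight $i$ escapes. By symmetry, let $x_i^k\le0<x_i^{k+1}$. Assumption 1 gives $\tau\Lambda\le\theta/4$. By Lemma 1(a), $v_i^k\ge\theta$ and $d_i^k\ge x_i^{k+1}\ge3\theta/4$.

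If $x_i^l\ge3\theta/4$ and $v_i^l>\theta/2$, then $u_i^l>\theta+\tau\Lambda$. Lemma 1 then gives $x_i^{l+1}\neq0$ and $d_i^l>\theta/4$. Since $A_i$ is finite, there is a least $m\ge1$ with $v_i^{k+m}\le\theta/2$. In steps $k,\dots,k+m-1$, the weight moves by at least $\theta/4$ each time, while $v_i$ falls by at least $\theta/2$ in total. Therefore
$$A_i\ge\frac{m\theta^2}{16},\qquad B_i\ge\frac{\theta^2}{4m},\qquad \sqrt{A_iB_i}\ge\frac{\theta^2}{8}=\frac{\eta\tau}{4}.$$
By Equation (4) and the Cauchy–Schwarz inequality, $\sum_i\sqrt{A_iB_i}\le\sqrt{32}\,L\tau^2\Delta$. The first claim follows because $4\sqrt{32}<23$.

For $k\ge1$, the nonzero entries of $x^k$ have magnitude at least $3\theta/4$. Since $d^k\to0$, the signs stabilize and are inherited by cluster points. The run is bounded because $\Omega(x^k)\le\Delta$. For a survivor $i$, Lemma 1(a) gives $g_i^k+\partial_i\Omega(x^{k+1})=-d_i^k/\tau\to0$, which proves Equation (3). $\square$

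## 5. Results

### 5.1. The Sparsity Floor for Convex Losses

Let $H(p)=-p\log_2p-(1-p)\log_2(1-p)$, and let $p_*=0.7729\ldots$ be the positive solution of $H(p)=p$. We use the fact that
$$\frac{d}{dp}\big(H(p)-p\big)=\log_2\frac{1-p}{p}-1\le-2\qquad(2/3\le p<1). \tag{5}$$

**Theorem 2.** *Let $\mathcal L$ be convex. Fix $L,\Delta,\eta,\tau$ such that*
$$\delta:=\frac{23\,\tau L}{\eta}\cdot\frac{\Delta}{n}\le\frac12,$$
*and let $t\ge0$. Outside a set of initial signs of probability at most $\frac43\,4^{-t}$, every run satisfying Assumption 1 has fewer than*
$$s_0=\big(p_*+\tfrac12H(\delta)\big)n+t$$
*surviving weights.*

**Proof.** Let $x$ and $x'$ satisfy Equation (3) and have the same support $S$. Both minimize the convex function $\mathcal L+\Omega$ over the vectors supported in $S$. This function is therefore constant on the segment between them, so each of its convex summands is affine there. In particular, $\|x_G+x'_G\|=\|x_G\|+\|x'_G\|$ for every group. If $G$ meets $S$, then $x_G$ and $x'_G$ are nonzero and hence positive multiples of each other. The groups cover $S$, so $x$ and $x'$ have the same signs. Thus each $S$ admits at most one final sign vector $c(S)$.

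Call $\sigma$ exceptional if, for some $S$ with $|S|\ge s_0$, it disagrees with $c(S)$ in at most $\delta n$ coordinates of $S$. By Theorem 1, a run with at least $s_0$ survivors has exceptional initial signs. Using $\sum_{j\le\delta n}\binom nj\le2^{nH(\delta)}$, $\binom ns\le2^{nH(s/n)}$ and Equation (5), their probability is at most
$$\sum_{s\ge s_0}\binom ns2^{-s}\,2^{nH(\delta)}\le\sum_{s\ge s_0}2^{-2(s-p_*n)+nH(\delta)}\le\tfrac43\,4^{-t}.\qquad\square$$

For example, $\delta=10^{-3}$ forces at least 22.1% of the weights to zero when $n$ is large. These zeros come from the algorithm. If $\mathcal L(x)=\frac12\|x-\mathbf 1\|^2$ and $\sqrt{2\eta}+\Lambda<1$, then Lemma 1(b) with $\tau=1$ shows that a global minimizer of $\Phi$ has no zero entry.

### 5.2. Sharpness of the Constant

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $n$ be sufficiently large, let $s$ be an integer with $1\le s\le p_*n-C\sqrt n\log n$, and let $0<\varepsilon\le1/4$. Fix any blocks, groups, group coefficients and law of the initial magnitudes. There are a $C^\infty$ convex loss $\mathcal L\ge0$ and a set $X$ of initial points, of probability at least $1-1/n$, such that for every $\eta>0$ and all sufficiently small $\tau$, every run from $X$ has exactly $s$ survivors.*

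*The loss can be chosen in either of two forms:*

*(a) $(1-\varepsilon)KI\preceq\nabla^2\mathcal L\preceq(1+\varepsilon)KI$ everywhere, for some $K>0$;*

*(b) $\mathcal L(x)=\sum_{p=1}^Pw_pe^{-\langle a_p,x\rangle}$ with $w_p>0$, the exponential loss of a linear classifier on a finite weighted sample.*

We need two lemmas. A *sign rule* is a family of functions $\omega_i$ from the subsets of $[i-1]$ to $\{\pm1\}$, for $i\in[n]$. A set $S$ *fits* $\sigma$ if $\sigma_i=\omega_i(S\cap[i-1])$ for all $i\in S$.

**Lemma 2.** *For large $n$, there is a sign rule such that, with probability at least $1-1/(2n)$, there are sets of every size $s\le p_*n-C\sqrt n\log n$ that fit $\sigma$.*

**Proof.** Put $b=\lceil\sqrt n\rceil$ and $m=\lfloor p_*b-\log_2(b+1)\rfloor$. For large $n$ we have $m/b\ge2/3$, so Equation (5) gives
$$\binom bm\ge\frac{2^{bH(m/b)}}{b+1}\ge2^m .$$
Fix a surjection $f$ from the $m$-subsets of $[b]$ onto $\{\pm1\}^m$. Divide $[n]$, from left to right, into a header of $m$ cells of length $q=\lceil2\log_2n\rceil$, then $J=\lfloor(n-mq)/b\rfloor$ segments of length $b$, and a remainder.

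A set assigns a word in $\{\pm1\}^m$ to the header: letter $j$ is $+1$ exactly when the set meets cell $j$. Through $f$, it also assigns a word to every segment in which it has $m$ elements. The sign rule gives the $j$th selected coordinate of a segment the $j$th letter of the preceding word. In all other cases, including the header, it gives $+1$. This rule only looks at earlier coordinates.

Except with probability $m2^{-q}\le1/(2n)$, every cell contains a positive sign. In that case, build $S$ backwards. Choose any $m$ coordinates of the last segment. In each earlier segment, choose an $m$-subset whose word lists the signs selected in the next segment. Finally, encode the signs selected in the first segment by taking one positive coordinate from each appropriate cell.

The set $S$ fits $\sigma$ and has at least $Jm=p_*n-O(\sqrt n\log n)$ elements. Its first $s$ elements also fit $\sigma$. $\square$

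The second lemma turns a sign rule into a convex function. For a smooth function $F$, call a sequence $(x^k)$ a *$\zeta$-run of $F$* if there are numbers $h_k\le\zeta$, with $\inf_kh_k>0$, such that:

- (i) no weight escapes;
- (ii) if $x_i^{k+1}\neq0$, then $|x_i^{k+1}-x_i^k+h_k\partial_iF(x^k)|\le\zeta h_k$;
- (iii) if $x_i^{k+1}=0$, then $|x_i^k|\le\zeta$.

**Lemma 3.** *Fix a sign rule, $1\le s\le n$, $0<\rho\le1$ and $0<\varepsilon\le1/4$. Let $X$ consist of the points with all $|x_i|\in[\rho,1/\rho]$ whose sign vector is fitted by a set of size $s$. There are a $C^\infty$ function $F$, with $\|\nabla^2F-I\|_{\rm op}\le\varepsilon$ everywhere, and $\zeta\in(0,1/2]$ such that every $\zeta$-run of $F$ from $X$ has exactly $s$ survivors.*

Lemma 3 is proved in Appendix A.

**Proof of Theorem 3.** Choose $\rho$ so that all initial magnitudes lie in $[\rho,1/\rho]$ with probability at least $1-1/(2n)$. Apply Lemma 3 to the sign rule of Lemma 2. Then $X$ has probability at least $1-1/n$.

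A step satisfying (ii) with $h_k\le\zeta$ obeys
$$\|x^{k+1}\|\le(1-h_k/2)\|x^k\|+h_k\big(\|\nabla F(0)\|+\sqrt n\big).$$
It therefore cannot leave the ball $\mathcal B\supset X$ about the origin of radius $\sqrt n/\rho+2\|\nabla F(0)\|+2\sqrt n$.

We choose $\mathcal L$ so that, on $\mathcal B$,
$$\nabla\mathcal L=\gamma\,\nabla\tilde F,\qquad \|\nabla\tilde F-\nabla F\|\le\zeta/3,\qquad \gamma\ge K:=3\Lambda/\zeta, \tag{6}$$
for a smooth function $\tilde F$ and a continuous scalar function $\gamma$. For (a), take $\mathcal L=K(F-\min F)$.

For (b), let $\ell_1,\ell_2,\dots$ be the affine tangent functions of $F$ at a dense sequence of points. The convex functions $F_P=P^{-1}\ln\sum_{p\le P}e^{P\ell_p}$ converge pointwise to $F$. When differentiable convex functions converge pointwise to a differentiable function, their gradients converge uniformly on compact sets [15, Theorem 25.7]. Take $\tilde F=F_P$ with $P$ large, and then $\mathcal L=K'e^{PF_P}$ with $K'$ large. This loss has form (b) and satisfies Equation (6).

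Now fix $\eta$, and consider a step of Equation (2) from $x^k\in\mathcal B$. Put $h_k=\tau\gamma(x^k)$, which lies in $[\tau K,\zeta]$ for small $\tau$. By Lemma 1, each block moves by $O(\sqrt\tau)$, so $g^k=\nabla\mathcal L(x^k)+O(\sqrt\tau)$, uniformly on $\mathcal B$.

An escape requires $\tau|g_i^k|\ge\sqrt{2\eta\tau}$, which is impossible for small $\tau$. This gives (i). By Lemma 1(a), the error in (ii) is at most
$$\tau\Lambda+\zeta h_k/3+O(\tau^{3/2})\le\zeta h_k .$$
Lemma 1(b) gives (iii). By induction, the run stays in $\mathcal B$ and is a $\zeta$-run of $F$. Lemma 3 completes the proof. $\square$

Together, Theorems 2 and 3 show that the survival fractions attainable by smooth convex losses, as $\tau\to0$ and then $n\to\infty$, form exactly the interval $[0,p_*]$.

### 5.3. Within-Group Sparsity in Nonconvex Networks

The hardware considered in [1] exploits zeros inside the matrix that remains after empty rows and columns are deleted. The same mechanism produces such zeros without convexity.

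**Theorem 4.** *Let $W$ be the weight matrix of one layer, with at most $N$ rows and $N$ columns. Outside a set of initial signs of probability at most $1/N$, the following holds for every loss and every run satisfying Assumption 1. Suppose that, at a cluster point, $W\neq0$ has $a$ nonzero rows and $b$ nonzero columns, and $\nabla_W\mathcal L$ has rank $r$. Then*
$$\frac{\|W\|_0}{ab}\le\frac12+\sqrt{2r\Big(\frac1a+\frac1b\Big)\ln(4eN)}+\frac{23\,\tau L\Delta}{\eta\,ab}.$$

**Proof.** By Equation (3), the surviving weights have the signs of the corresponding entries of $-\nabla_W\mathcal L$. In particular, $r\ge1$. Write the surviving $a\times b$ block of $-\nabla_W\mathcal L$ as $UV^{\mathsf T}$, where $U$ and $V$ have $r$ columns. A small perturbation of $U$ and $V$ makes every entry nonzero and preserves the existing nonzero signs.

Warren's theorem [16] states that $m\ge v$ polynomials of degree at most $D$ in $v$ variables have at most $(4eDm/v)^v$ sign patterns without zeros. With $m=ab$, $D=2$ and $v=r(a+b)$, the matrices $UV^{\mathsf T}$ have at most $(4eN)^v$ such patterns. This bound is trivial if $m<v$. Including the choice of rows and columns, there are at most $(4eN)^{2v}$ patterns.

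By Hoeffding's inequality, a fixed pattern agrees with $\sigma$ in more than $ab/2+\sqrt{2v\,ab\ln(4eN)}$ entries with probability at most $(4eN)^{-4v}$. Since $v\ge2$, a union bound over all patterns and all $a,b,r\le N$ gives probability at most $N^3(4eN)^{-4}\le1/N$. Every survivor either agrees with $\sigma$ or escapes, so Theorem 1 finishes the proof. $\square$

For a fully connected layer trained on $P$ examples, backpropagation writes the gradient as a sum of $P$ outer products. Hence $r\le P$ at any depth. The bound is informative when $\min(a,b)\gg r\log N$. We do not claim that the surviving block is always this large.

## 6. Conclusions

With a small learning rate and random initial signs, proximal training with the $\ell_0$ sparse group lasso prunes a fixed fraction of the weights of any smooth convex model, however small the $\ell_0$ coefficient is. The best universal fraction is $1-p_*=0.2270\ldots$. Sparsity obtained in this way is therefore not in itself evidence that the removed weights were redundant.

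The extremal losses are specially constructed, and our proof does not bound their sample size or the learning rate they require. Theorem 2 applies to least squares, but we do not know the best constant for that smaller class.

## Appendix A. Proof of Lemma 3

We perturb $\frac12\|x\|^2$ in two ways. On its way to the origin, a trajectory crosses spherical shells that remove all weights outside a fitting set. Near the origin, a second perturbation reads the support and holds each survivor at the sign given by the sign rule.

For $|S|=s$ and $i\in S$, write $c_i^S=\omega_i(S\cap[i-1])$.

### Appendix A.1. Construction of $F$

Put
$$\kappa_0=\frac{\rho^2}{\sqrt n},\quad M_1=\frac3{\kappa_0},\quad U_1=e^{2\sqrt nM_1},\quad M_2=\frac{3U_1}{\kappa_0},\quad U_2=U_1e^{2\sqrt nM_2},\quad \kappa=\frac{\kappa_0}{U_2}.$$
Every $x\in X$ satisfies $\|x\|\ge\rho$ and $|x_i|\ge\kappa_0\|x\|$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Fix a smooth probability density $\psi$ supported in $[0,1]$. For $x\neq0$, define
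$$\chi_S(x)=\prod_{i\in S}\chi\Big(\frac{c_i^Sx_i}{\kappa\|x\|}\Big).$$

Number the pairs $(S,j)$, with $|S|=s$ and $j\in\{1,2\}$, by $\nu=0,\dots,2\binom ns-1$, placing $(S,2)$ directly after $(S,1)$. For a parameter $V\ge1$, set
$$\beta_\nu(r)=\frac{M_j}{V}\,\psi\Big(\frac{\ln(\rho/r)}{V}-\nu\Big),\qquad E(x)=\sum_{(S,j)}(-1)^{j-1}\beta_\nu(\|x\|)\,\chi_S(x)\,\|x\|\sum_{i\notin S}x_i .$$
Term $\nu$ vanishes outside the shell $\rho e^{-(\nu+1)V}<\|x\|<\rho e^{-\nu V}$. These shells are disjoint. Let $r_0$ be the inner radius of the last one, so that $E=0$ for $\|x\|\le r_0$.

Each term is the product of two factors. One is homogeneous of degree two and smooth away from $0$. The other is a function of $\ln\|x\|$ that, together with its first two derivatives, is $O(1/V)$. We can therefore fix $V$ so large that
$$\|\nabla E(x)\|\le\|x\|/2,\qquad \|\nabla^2E(x)\|_{\rm op}\le\varepsilon. \tag{A1}$$

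Next, let $\chi_0$ be a smooth function equal to $1$ for $\|x\|\le r_0/2$ and to $0$ for $\|x\|\ge r_0$. For positive numbers $\xi_1,\dots,\xi_n$, define
$$\phi_i(x)=\sum_{A\subseteq[i-1]}\omega_i(A)\prod_{j\in A}\chi\Big(\frac{|x_j|}{\xi_j}\Big)\prod_{j\in[i-1]\setminus A}\Big(1-\chi\Big(\frac{|x_j|}{\xi_j}\Big)\Big),$$
$$\Psi(x)=-\chi_0(x)\sum_{i=1}^n\xi_i\,x_i\,\phi_i(x).$$
The function $\phi_i$ is smooth and involves only $\xi_1,\dots,\xi_{i-1}$. Choosing $\xi_1,\xi_2,\dots$ successively small gives
$$\|\nabla^2\Psi\|_{\rm op}\le\varepsilon,\qquad \|\nabla\Psi\|\le\kappa r_0/10,\qquad \sum_i\xi_i\le\kappa r_0/10. \tag{A2}$$

Let $F=\frac12\|x\|^2+E+\Psi$. Since $E$ vanishes inside the ball of radius $r_0$ and $\Psi$ vanishes outside it, $\|\nabla^2F-I\|_{\rm op}\le\varepsilon$.

Finally, define the convex sets
$$Q_S=\big\{x:\ \|x\|\le r_0/2,\ \ x_i=0\ (i\notin S),\ \ c_i^Sx_i\ge\xi_i/2\ (i\in S)\big\}.$$
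On $Q_S$, every cutoff in $\Psi$ has zero gradient, and $\phi_i=\omega_i(S\cap[i-1])$. Hence
$$\partial_iF(x)=x_i-\xi_ic_i^S\qquad(x\in Q_S,\ i\in S). \tag{A3}$$

### Appendix A.2. The Continuous Dynamics

An *absorbed trajectory* is a continuous curve $x:[0,\infty)\to\mathbb R^n$ with $x(0)\in X$, together with removal times $T_i\in[0,\infty]$, such that
$$x_i(0)x_i(t)\ge0\ \text{ for all }t,\qquad \dot x_i=-\partial_iF(x)\ \text{ for }t<T_i,\qquad x_i(t)=0\ \text{ for }t\ge T_i .$$
By continuity, a weight can be removed only when it reaches zero. We do not need these trajectories to be unique.

**Lemma A1.** *For every absorbed trajectory, there are a set $S$ of size $s$ and a time $t_*$ such that $x(t_*)$ lies in the relative interior of $Q_S$ and $T_i<t_*$ for all $i\notin S$.*

**Proof.** Removed coordinates are zero, so $\langle x,\dot x\rangle=-\langle x,\nabla F(x)\rangle$ except at the removal times. By Equation (A1),
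$$-2\le\frac{d}{dt}\ln\|x\|\le-\frac12\qquad\text{while }\|x\|\ge r_0. \tag{A4}$$
The trajectory therefore crosses the shells in order and then remains in the ball of radius $r_0$. Let $S$ be the first set in the numbering that fits the initial signs.

*Before the shells of $S$.* An earlier set $S'$ has an index $i$ with $c_i^{S'}x_i<0$, so $\chi_{S'}$ vanishes near the trajectory. Thus $\dot x=-x$ until the time $t_0$ at which the first shell of $S$ is reached. At that time, we still have $|x_i|\ge\kappa_0\|x\|$ for all $i$.

*Inside the shells of $S$.* As long as $c_i^Sx_i>\kappa\|x\|/2$ for all $i\in S$, we have $\chi_S=1$ near the trajectory. In shell $(S,j)$, the weights not yet removed then satisfy
$$\dot x_i=-\alpha(t)x_i+(-1)^j\beta_\nu(\|x\|)\,\|x\|\,\mathbf 1[i\notin S],$$
where the continuous scalar $\alpha(t)$ collects the radial terms. Write $x=\mu z$, with $\dot\mu=-\alpha\mu$ and $\mu(t_0)=\|x(t_0)\|$. Then $\|z(t_0)\|=1$, the vector $z_S$ is constant, and
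$$\dot z_i=(-1)^j\beta_\nu(\|x\|)\,\|z\|\qquad(i\notin S,\ t<T_i). \tag{A5}$$

By Equation (A4), the time integral of $\beta_\nu(\|x\|)$ across shell $(S,j)$ lies in $[M_j/2,2M_j]$. Grönwall's inequality gives $\|z\|\le U_1$ in the first shell and $\|z\|\le U_2$ in the second. Hence $c_i^Sx_i/\|x\|\ge\kappa_0/U_2=\kappa$ for $i\in S$. By continuity, the condition used to derive Equation (A5) persists through both shells, and no weight in $S$ is removed.

Since $S$ is nonempty, $\|z\|\ge\kappa_0$. Consider $i\notin S$. If weight $i$ is initially positive and is not removed in the first shell, then $z_i$ falls by at least $\kappa_0M_1/2=3/2$ from a value of at most $1$. If it is initially negative and is not removed by the end of the second shell, then in that shell $z_i$ rises by at least $\kappa_0M_2/2=3U_1/2$ from a value of at least $-U_1$. Both cases contradict the preservation of signs. So every weight outside $S$ is removed.

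*After the shells of $S$.* Every other set $S'$ of size $s$ contains an index outside $S$, where $x_i=0$. Thus $\chi_{S'}$ vanishes near the trajectory. The motion is radial until a time $t_1$ with $\|x(t_1)\|=r_0$, and $c_i^Sx_i(t_1)\ge\kappa r_0$ for $i\in S$.

Until a further removal, Equation (A2) gives
$$\|x(t_1+t)-e^{-t}x(t_1)\|\le\kappa r_0/10 .$$
For $t\le1$, this keeps $c_i^Sx_i>\kappa r_0/4>\xi_i/2$ for all $i\in S$, so no removal occurs. At $t_*=t_1+1$, we also have $\|x\|\le(e^{-1}+1/10)r_0<r_0/2$. $\square$

### Appendix A.3. The Discrete Dynamics

We first show that a $\zeta$-run cannot leave $Q_S$ when $\zeta<\min_i\xi_i/2$. Let $x^k\in Q_S$. By (i) and (iii), $x^{k+1}$ has support $S$. By (ii) and Equation (A3),
$$x^{k+1}=(1-h_k)x^k+h_ky,$$
where $y$ is supported in $S$ and $|y_i-\xi_ic_i^S|\le\zeta$ for $i\in S$. Equation (A2) gives $y\in Q_S$, so $x^{k+1}\in Q_S$ by convexity.

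It remains to show that, for small $\zeta$, every $\zeta$-run from $X$ enters some $Q_S$. Otherwise, take a sequence of $\zeta$-runs that enter none, with $\zeta\to0$. For each run, put $t_k=\sum_{l<k}h_l$ and $x(t)=x^k$ on $[t_k,t_{k+1})$. Let $T_i$ be the first time at which $x_i=0$, or $\infty$ if there is none.

By (ii) and the Hessian bound, all these runs stay in the ball $\mathcal B$ described in the proof of Theorem 3. Each coordinate is removed at most once, by a jump of size at most $\zeta$. Hence, for a constant $M$ independent of the run,
$$|x_i(t)-x_i(t')|\le M|t-t'|+O(\zeta),$$
$$x_i(t)=x_i(0)-\int_0^t\partial_iF(x(t'))\,dt'+O\big(\zeta(1+t)\big)\qquad(t<T_i).$$

The set $X$ is compact. By the Arzelà–Ascoli argument, a subsequence of the paths converges locally uniformly to a Lipschitz curve starting in $X$, and each $T_i$ converges in $[0,\infty]$. The integral relation and (i) show that the limit is an absorbed trajectory.

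Apply Lemma A1 to this limit. Far enough along the subsequence, every weight outside $S$ has been removed before $t_*$, and the strict inequalities defining the relative interior of $Q_S$ hold at $t_*$. These runs enter $Q_S$, a contradiction. This proves Lemma 3. $\square$
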